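\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\FF{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\def\cX{\mathcal{X}}

\begin{document}

\title{A pigeonhole proof of imperfect security over the one-hop relay network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary who taps a network may also alter what she has read, in order to
learn more downstream. Hayashi and Cai studied this threat on the one-hop relay
network, with a single transmission, a deterministic relay, and one attacked
edge in each level. They proved that for every alphabet size $d\ge3$ some
non-linear code keeps the adversary from recovering the message with probability
one. Their proof, and a shorter later one, construct a pair of anti-Latin
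squares. We show that a count suffices. The relay removes a one-time pad and
sends the two digits of the message in base $\lceil\sqrt d\,\rceil$, and one
digit has too few values to identify the message. The same count bounds the
leaked information by $\log\lceil\sqrt d\,\rceil$, which for a uniform message
is optimal up to $O(d^{-1/2})$. A variant attains this bound with a one-to-one
relay.
\end{abstract}

\section{Introduction}
Secure network coding, initiated by Cai and Yeung \cite{CY}, protects a message
from an adversary, Eve, who has access to some of the edges. When the code is
non-linear, Eve may profit from replacing the symbols that she reads
\cite{HOKC}. Hayashi and Cai \cite{HC} examined such active attacks on the
one-hop relay network, where two edges join Alice to a relay, two edges join the
relay to Bob, and the relay has no randomness. Their criterion is imperfect
security: Eve, who attacks one edge in each level, should be unable to recover
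the message with probability one. They ruled out linear codes over a field, and
they ruled out all binary codes when Eve is active. Their main theorem
\cite[Theorem 3]{HC} states that over $\ZZ_d$, for every $d\ge3$, a non-linear
code withstands active attacks.

The earlier proofs write the two outputs of the relay as $d\times d$ matrices
and reduce secrecy to the \emph{anti-Latin} property, which asks for a repeated
entry in every row and every column. The papers \cite{HOKC,HC} build one pair of
matrices for odd $d$ and another for even $d$, and verify decodability by listing
entries. Hayashi \cite{H} observed that such pairs also resist an adaptive choice
of the second edge. Niu, Hao, Ge and Tian \cite{NHGT} extended the anti-Latin
approach to relays with more inputs.

The simplest earlier proof known to us is contained in the work of Aoyama,
Hasegawa, Hayashi and Sagara \cite[Theorem 3]{AHHS} on mutually orthogonal
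families. They cyclically shift $d$ cells, one from each row and column.
Specialized to the two coordinate matrices and the main diagonal, their
construction maps $(x,x)$ to $(x+1,x+1)$ and fixes the other pairs. This removes
the parity distinction. One still locates a repeated entry in the rows and in the
columns of each matrix, and then passes from the anti-Latin property to secrecy.

\begin{table*}[!t]
\caption{Comparison of proofs for alphabet size $d\ge3$ (leakage in bits, for a uniform message)}
\label{T1}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & relay operation & proof of secrecy & leaked information\\
\hline
Paper \cite{HC} & two families, by parity of $d$ & repetitions in rows and columns
 & $\frac12\log d+\frac12+o(1)$, passive attack\\
\hline
Paper \cite{AHHS}, specialized & shift of the diagonal & repetitions in rows and columns
 & $\log d-2/d$, best passive attack\\
\hline
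This paper & two digits of the message & $\lceil\sqrt d\,\rceil<d$
 & at most $\frac12\log d+o(1)$, any active attack\\
\hline
\end{tabular}
\end{table*}

In both of these general constructions the relay is one-to-one, so each outgoing
edge uses all $d$ symbols. The theorem does not ask for this, and our proof
consists in giving it up. If each outgoing edge uses \emph{fewer} than $d$
symbols, it cannot distinguish $d$ messages, whatever Eve injects. Two such edges
still suffice for Bob, because $(d-1)^2\ge d$ when $d\ge3$. Thus no matrix has to
be designed or inspected, and the proof never looks at which edges Eve chose or
what she sent. It also gives a smaller leakage for large $d$ (Table \ref{T1}) and
closes the asymptotic gap of half a bit left in \cite{HC}.

The ingredients are classical. The first hop uses the one-time pad \cite{Sh},
exactly as in \cite{HC}. Cutting a message into short pieces is the most
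elementary ramp secret sharing scheme \cite{BM}. A relay that removes the pad
appears in \cite[Section IV-B]{HC} and \cite[Section 9]{H}, but there it applies
a fresh pad, which needs randomness at the relay or a second transmission. Our
observation is that imperfect security needs no fresh pad.

Section \ref{S2} describes the model. Sections \ref{S3} and \ref{S4} give brief
proofs of the two companion results of \cite{HC}, on linear codes and on binary
codes. Section \ref{S5} proves the main theorem without using them. It then
evaluates the leakage, and shows that the same count covers a one-to-one relay
if one is wanted.

\section{Formulation}\label{S2}
Edges $e(1),e(2)$ lead from Alice to the relay, and edges $e(3),e(4)$ lead from
the relay to Bob. Edge $e(i)$ carries one symbol $Y_i$ of an alphabet $\cX$ of
size $d\ge2$. The message $M$ takes every value in $\cX$ with positive
probability. A \emph{code} consists of a stochastic encoder $\phi$ from $\cX$ to
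$\cX^2$, a deterministic relay operation
$\varphi=(\varphi^{(3)},\varphi^{(4)}):\cX^2\to\cX^2$, and a decoder
$\psi:\cX^2\to\cX$.

In an \emph{active attack}, Eve fixes $i\in\{1,2\}$ and $j\in\{3,4\}$. She reads
$Y_i$, replaces it by a symbol $Y_i'$, and reads the resulting $Y_j$. We write
$V$ for her knowledge before the second reading. It consists of $Y_i$ and of
finite-valued private randomness, the latter independent of $(M,Y_1,Y_2)$. The
symbol $Y_i'$ is any function of $V$. The attack is \emph{passive} if $Y_i'=Y_i$.
In an \emph{adaptive} active attack \cite{H}, the index $j$ may also depend on
$V$.

Following \cite{HC}, we call a code \emph{imperfectly secure} against a class of
attacks if it has two properties.
\begin{description}
\item[(B1)] Without replacement, $\psi(Y_3,Y_4)=M$ with probability one.
\item[(B2)] For no attack in the class does a function of $(V,Y_j)$ equal $M$
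with probability one.
\end{description}
By (B1), $M=\psi(\varphi(Y_1,Y_2))$. Hence $\varphi$ is not constant, and anyone
who learns both $Y_1$ and $Y_2$ learns $M$.

We identify $\ZZ_d$ with $\{0,\dots,d-1\}$ and take logarithms to base $2$. All
codes constructed below use the encoder
\begin{align}
Y_1=M+L,\qquad Y_2=L, \label{pad}
\end{align}
where $L$ is uniform on $\ZZ_d$ and independent of $M$. Each of $Y_1,Y_2$ is then
uniform for every value of $M$, so $V$ is independent of $M$.

\section{Linear code}\label{S3}
The first obstruction is linearity. We condense the argument of \cite{HC}.

\begin{theorem}[{\cite[Theorem 1]{HC}}]\label{Th1}
If $\cX$ is a finite field, no code with a linear relay operation is imperfectly
secure against passive attacks.
\end{theorem}
\begin{proof}
Since $\varphi$ is not constant, some output $Y_j=\alpha Y_1+\beta Y_2$ has a
non-zero coefficient, say $\beta$. Then $(Y_1,Y_j)$ determines $Y_2$, and hence
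$M$.
\end{proof}

\section{Analysis with $\FF_2$}\label{S4}
The second obstruction is a binary alphabet. The code below is that of
\cite{HC}. For the negative part, a direct argument replaces their classification
of binary codes.

\begin{theorem}[{\cite[Section IV]{HC}}]\label{Th2}
Over $\FF_2$, some code is imperfectly secure against passive attacks, and none
is imperfectly secure against active attacks.
\end{theorem}
\begin{proof}
Use \eqref{pad}, and let the relay forward unequal inputs and turn equal inputs
into $(0,0)$. Then $M=Y_3+Y_4$. Fix $i$ and $j$. When $M=1$, some value of $L$
gives $Y_j=0$. When $M=0$, we always have $Y_j=0$, and $Y_i$ takes both values.
So some value of $(Y_i,Y_j)$ occurs for both messages.

Now take any code satisfying (B1). Since $\varphi$ is not constant, some
$\varphi^{(j)}$ depends on one of its arguments, say
$\varphi^{(j)}(c,0)\ne\varphi^{(j)}(c,1)$. Eve reads $Y_1$, replaces it by $c$,
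and finds $Y_2$ from $e(j)$. Thus she learns $M$.
\end{proof}

\section{Analysis with three or more symbols}\label{S5}
We now come to the main theorem, \cite[Theorem 3]{HC}, which we state with the
adaptive extension of \cite{H}.

\begin{theorem}\label{Th3}
For every $d\ge3$, some non-linear code over $\ZZ_d$ is imperfectly secure
against active attacks, including adaptive ones.
\end{theorem}

Conditions (B1) and (B2) are unaffected by renaming the symbols. Together with
Theorem \ref{Th1}, this gives the following.

\begin{corollary}\label{Co}
Over every finite field $\FF_q$ with $q\ge3$, some non-linear code is imperfectly
secure against active attacks.
\end{corollary}

The case $q=2^l$, $l\ge2$, is listed as open in \cite{HC}, although the renaming
applies to their code as well as to ours.

\subsection{Construction and proof of Theorem \ref{Th3}}\label{S5A}
\begin{proof}
Put $k=\lceil\sqrt d\,\rceil$. Since $d\le(d-1)^2$, we have $k<d$. Alice uses
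\eqref{pad}. The relay subtracts its second input from its first, obtaining
$m\in\{0,\dots,d-1\}$, and sends the two base-$k$ digits of $m$:
\begin{align}
Y_3=\lfloor m/k\rfloor,\qquad Y_4=m\bmod k. \label{digits}
\end{align}
Without replacement $m=M$, so Bob recovers $M=kY_3+Y_4$.

Fix a value of $V$. As $V$ is independent of $M$, all $d$ messages remain
possible. But $Y_j$ is a base-$k$ digit, so a function of $(V,Y_j)$ now takes at
most $k<d$ values. It therefore misses a possible message, which proves (B2).

Finally, $\varphi^{(4)}$ takes the value $1$ but is not onto $\ZZ_d$, so it is
not linear.
\end{proof}

For $d=3$, the relay simply sends $00$, $01$ or $10$ according as the message is
$0$, $1$ or $2$.

\begin{remark}
Over $\ZZ_6$ the same count applies to the linear operation $Y_3=2m$, $Y_4=3m$,
with decoder $Y_4-Y_3$, since its outputs take three and two values. Thus Theorem
\ref{Th1} does not extend to every ring $\ZZ_d$, and the statement for $\ZZ_d$ in
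\cite[Section 5]{H} needs a restriction on $d$.
\end{remark}

\subsection{Leaked information}
The proof of Theorem \ref{Th3} is complete. The rest of this section recovers
the additional properties that \cite{HC} establishes for its code. First we make
the count quantitative, keeping $k=\lceil\sqrt d\,\rceil$.

\begin{lemma}\label{L1}
Suppose that the encoder is \eqref{pad} and that, for each value of $V$, the
symbol $Y_j$ takes at most $k$ values. Then
\begin{align}
I(M;V,Y_j)\le\log k. \label{up}
\end{align}
If $M$ is uniform, Eve guesses it with probability at most $k/d$.
\end{lemma}
\begin{proof}
Since $V$ is independent of $M$,
\[
I(M;V,Y_j)=I(M;Y_j|V)\le H(Y_j|V)\le\log k .
\]
Given $V$, Eve's guess lies in a fixed set of at most $k$ messages, and a uniform
$M$ lies in that set with probability at most $k/d$.
\end{proof}

The code \eqref{digits} meets the hypothesis under every active attack, adaptive
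or not. For comparison, the code of \cite{HC} leaks
$\frac12\log d+\frac12+O(\frac{\log d}{d})$ bits of a uniform message under
passive attacks \cite[Section V-B]{HC}. For the diagonal shift with encoder
\eqref{pad}, the difference $Y_1-Y_4$ equals $M$ if $M\ne0$ and equals $-1$ if
$M=0$. A passive Eve then obtains $\log d-2/d$ bits and guesses correctly with
probability $1-1/d$.

\subsection{Lower bound of leaked information}
The following bound and its proof are due to Hayashi and Cai
\cite[Section V-C]{HC}. We include them to show that \eqref{up} is nearly tight.

\begin{lemma}\label{L2}
If $M$ is uniform and (B1) holds, some passive attack has
$I(M;Y_1,Y_j)\ge\frac12\log d$.
\end{lemma}
\begin{proof}
The pair $(Y_1,Y_2)$ determines $(Y_3,Y_4)$, which determines $M$. Hence
\begin{align*}
&H(M|Y_1,Y_3)+H(M|Y_1,Y_4)\\
&\quad\le H(Y_4|Y_1,Y_3)+H(Y_3|Y_1)\\
&\quad=H(Y_3,Y_4|Y_1)\le H(Y_2|Y_1)\le\log d .
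\end{align*}
One of the two terms on the left is at most $\frac12\log d$, whereas
$H(M)=\log d$.
\end{proof}

Consequently, for a uniform message, the least worst-case leakage of a code
satisfying (B1) lies between $\frac12\log d$ and
\[
\log\lceil\sqrt d\,\rceil<\tfrac12\log d+\log(1+d^{-1/2}).
\]
This holds for passive, active and adaptive attacks alike. When $d$ is a perfect
square, the code \eqref{digits} is exactly optimal.

\subsection{A one-to-one relay operation}
The general codes of \cite{HC,AHHS} let Bob recover $L$ as well as $M$. Theorem
\ref{Th3} does not require this, but we can arrange it with the same bounds.

\begin{theorem}\label{Th4}
For every $d\ge3$, the code in Theorem \ref{Th3} can be chosen so that $\varphi$
is a bijection of $\ZZ_d^2$ and the bounds of Lemma \ref{L1} hold under every
active attack, adaptive or not.
\end{theorem}
\begin{proof}
Group the integers $m\in\{0,\dots,d-1\}$ by their leading digit
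$\lfloor m/k\rfloor$. This gives at most $k$ intervals, each with at most $k$
elements. Let $[a_m,b_m]$ be the interval containing $m$. Alice uses \eqref{pad}.
On inputs $(x,y)$ with $x-y=m$ in $\ZZ_d$, the relay sends
\begin{align*}
Y_3&=x-a_m=y+(m-a_m),\\
Y_4&=y+b_m=x+(b_m-m).
\end{align*}
The difference $Y_4-Y_3=a_m+b_m-m$ is the mirror image of $m$ in its own
interval, so it determines $m$. The outputs then determine $x$ and $y$. Thus
$\varphi$ is a bijection, and Bob can decode.

Each of $a_m$, $b_m$, $m-a_m$ and $b_m-m$ takes at most $k$ values. A value of
$V$ fixes $j$ and one input of the relay, so it leaves at most $k$ values for
$Y_j$. Hence the count in Subsection \ref{S5A} and Lemma \ref{L1} apply. Finally,
$\varphi^{(3)}(x,0)=x\bmod k$ takes the value $1$ and is not onto, so $\varphi$ is
not linear.
\end{proof}

In the language of \cite{AHHS}, this is an orthogonal pair of anti-Latin squares
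with at most $\lceil\sqrt d\,\rceil$ distinct symbols in every row and column.

\section{Conclusion}
For a single transmission over the one-hop relay network with a deterministic
relay, imperfect security against active attacks is possible exactly when
$d\ge3$. We have obtained the existence part from the fact that $d$ messages can
then be written with two digits in a base smaller than $d$. The same count
determines the least worst-case leakage of a uniform message up to
$O(d^{-1/2})$, and exactly when $d$ is a perfect square. We have not determined
its exact value for other $d$. As in \cite{HC}, correct decoding is guaranteed
only when Eve makes no replacement.

\end{document}
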